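# The Hidden Dimension of a Human-Assisted Agent Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human-assisted agent observes a human's intended decision before choosing its own action. Zhang and Bareinboim showed that such an agent faces a Markov decision process under one pattern of confounding. One further confounding edge breaks the Markov property, and they then resort to general partially observable models (POMDPs). We ask how much hidden state such edges create. For any pattern of independent confounders with bounded lifetimes, we define a number $D$ by a minimum cut through the *observed* variables. We prove that, under every policy, the agent's belief converges exponentially fast to a $D$-dimensional subspace determined by its recent history. Neither $D$ nor the rate depends on the size or strength of the confounders. A max-flow construction attains $D$ exactly when the domain sizes are powers of a common base, and otherwise within a factor that depends only on the pattern. For the edge in question, $D$ is the smaller of the number of states and the number of actions. Consequently, planning has a fully polynomial approximation scheme for fixed observed domains, even when the belief never forgets its initial value. Exponential dependence on $D$ is necessary under the Exponential Time Hypothesis. Whether the human adds any value at all is undecidable, already for $D=2$.

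**CCS Concepts:** Computing methodologies → Causal reasoning and diagnostics

**Keywords:** Causal Inference; Unobserved Confounders; Partially Observable Markov Decision Process

## 1. INTRODUCTION

A physician's choice of treatment reflects things that never reach the patient's record. An automated system can take over her job, as a human-replacing (HR) agent. It can also hear her choice and then make its own, as a human-assisted (HA) agent. Building on [1], Zhang and Bareinboim [24] studied both agents when a fresh confounder at each visit affects the physician's decision, the reward and the next state. In this model, the MDPUC, each agent solves an MDP. They also observed that confounding between the current state and the decision destroys the HA agent's Markov property [24, Fig. 1(b)], and they turned to POMDP solvers for such cases.

The resulting POMDPs are unusual. Their confounders are independent, and each disappears after a visit or two. Hidden information can last longer only because conditioning on an observation ties one confounder to the next. How much hidden state can survive in this way? The obvious bound is the number of values of the confounders, which may be enormous. We show that the answer is governed by the observed variables.

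Later work on agents that use human decisions studies their optimality and identification [2, 14, 22, 25]. Conditions under which a confounded process is Markov, possibly after adding lags, appear in [3, 5]. We measure what remains when these conditions fail. The bounds of [20, 26] limit the cardinality of latent variables in terms of observed domains. The general bound in [26] grows with the size of a C-component, and here a C-component spans the whole horizon. That small observed variables form information bottlenecks is the theme of the entropic inequalities in [9].

Subexponential POMDP planning is known under filter stability [13], observability [10] and decodability [8], all of which make the distant past irrelevant. It is also known when each observation leaves boundedly many possible states [6], or when the reachable beliefs have a small cover [11]. For hidden Markov chains, convergence of matrix products to rank one is tied to ergodicity of the filter [7]. Our models need not be stable, observable or decodable, and their matrix products need not approach rank one. We derive a small cover from the causal diagram alone. Our contributions are as follows.

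1. We prove that beliefs collapse exponentially fast to dimension $D$, a minimum cut of the diagram (Thm. 1), and we give a matching construction (Thm. 2).
2. We show that the extra edge lets the HA agent simulate any POMDP if there are enough actions, while the HR agent still faces an MDP (Thm. 3).
3. We show that, with two states and two actions, it is undecidable whether the HA agent beats the HR agent (Thm. 4).
4. We give a planning algorithm that is polynomial in the confounders' cardinality, the horizon and $1/\varepsilon$ for fixed observed domains (Thm. 5). Its dependence on $D$ is nearly optimal (Corol. 1).

## 2. PRELIMINARIES AND NOTATIONS

In round $t$ the agent observes $O_t=(V_{1,t},\dots,V_{m,t})$, where $V_{v,t}$ takes $n_v\ge2$ values. It then performs one of $k$ actions, $do(X_t=x)$. For the HA agent, $O_t$ consists of the state variables and the human's decision $X'_t$. The HR agent does not see $X'_t$, and whenever we discuss this agent, $X'_t$ has no children. All variables are potential responses to the earlier actions, and we omit the counterfactual subscripts.

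**DEFINITION 1.** *(Short-lived confounding).* Let $J,L\ge1$. A *pattern* is a family of sets $E_v\subseteq\{1,\dots,J\}\times\{0,\dots,L\}$, one for each observed variable. A structural causal model (SCM) with this pattern is specified as follows.

1. The confounders $U_{j,t}$, $1\le j\le J$, have finite domains. They are mutually independent and identically distributed over $t$. We say that $U_{j,t}$ is *born* at time $t$.
2. A *step* is a pair $(X_{t-1},O_t)$. The *context* $c_t$ consists of the last $L$ steps.
3. $V_{v,t}$ is drawn from a fixed conditional distribution given $c_{t-1}$, $X_{t-1}$, the earlier variables of round $t$, and the confounders $U_{j,t-\ell}$ with $(j,\ell)\in E_v$.
4. The *hidden state* is $Z_t=(U_{j,\tau}:1\le j\le J,\ t-L\le\tau\le t)$. It takes $d$ values.
5. The mean reward in round $t$ is any $[0,1]$-valued function of $(c_t,X_t,Z_t)$.

The process starts from a given context $c_0$ and a given belief $b_0$ about $Z_0$, which replaces the prior of $Z_0$. As in [24], rewards are not part of the history. An observed reward can be included among the variables of the next round. We write $V_{HA}$ and $V_{HR}$ for the optimal values of the two agents.

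A *trace* $w$ is a sequence of steps. For a given starting context, the *transfer matrix* of a trace of length $n$ is the $d\times d$ matrix
$$M_w(z,z')=P\big(\text{observations of }w,\ Z_{t+n}=z'\ \big|\ c_t,\ Z_t=z,\ do(\text{actions of }w)\big).$$
These matrices multiply when traces are concatenated. Under a belief $b$, written as a row vector, the observations of $w$ have probability $\|bM_w\|_1$, and the posterior is $b_w=bM_w/\|bM_w\|_1$.

For a deterministic policy $\pi$, let $\mathcal W_n(\pi)$ be the set of traces of length $n$ whose actions agree with $\pi$. We write $\sigma_r(M)$ for the $r$-th largest singular value of $M$, with $\sigma_r=0$ for $r>d$.

**DEFINITION 2.** *(Cut number).* For $\theta\in\mathbb Z^J$, let
$$\mathrm{span}_\theta(v)=\max_{(j,\ell)\in E_v}(\theta_j+\ell)-\min_{(j,\ell)\in E_v}(\theta_j+\ell),$$
with value $0$ if $E_v$ is empty. The cut number is
$$D=\min_{\theta\in\mathbb Z^J}\ \prod_v n_v^{\mathrm{span}_\theta(v)}.$$

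To see the cut, fix $t$. Call $U_{j,\tau}$ *old* if $\tau-\theta_j\le t$, and *new* otherwise. Then $V_{v,s}$ has both an old and a new parent exactly when
$$t+\min_{E_v}(\theta_j+\ell)<s\le t+\max_{E_v}(\theta_j+\ell).\tag{1}$$
These variables meet every bidirected path from the distant past to the distant future. The product in Def. 2 counts their joint values.

The table gives four examples with a single state variable $S$. The confounding edge of [24, Fig. 1(b)] can be drawn with a confounder $W$ of its own, or by letting $U_t$ point to $S_t$. We call the first version $G_b$. It is a special case of the second, with the pair $(W,U)$ as confounder.

| Pattern | Confounders of $S_t$ | Confounders of $X'_t$ | $D$ for HR | $D$ for HA |
|---|---|---|---|---|
| MDPUC | $U_{t-1}$ | $U_t$ | $1$ | $1$ |
| $G_b$ | $U_{t-1},W_t$ | $W_t,U_t$ | $1$ | $\min(n_S,k)$ |
| $U_t$ points to $S_t$ | $U_{t-1},U_t$ | $U_t$ | $n_S$ | $n_S$ |
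| Human recalls $L$ visits | $U_{t-1}$ | $U_{t-L},\dots,U_t$ | $1$ | $k^L$ |

## 3. A MOTIVATING EXAMPLE

Consider $G_b$ with a binary state and a binary treatment. Let $W_t,U_t$ be fair bits, let $U_0$ be known, and set
$$S_t=U_{t-1}\oplus W_t,\qquad X'_t=W_t\oplus U_t.$$
The treatment succeeds when $X_t=U_t$. For $t\ge1$ the HR agent succeeds with probability $1/2$. The HA agent always succeeds, because $U_t=U_{t-1}\oplus S_t\oplus X'_t$. Yet for $n<t$, the last $n$ observations are independent of $U_t$. One hidden bit outlives every confounder that carries it, as in Kaijser's example of an unstable filter (see [7]).

Can larger confounders carry more? Let $W_t,U_t$ be uniform on $\mathbb F_2^e$, and set $S_t=\langle U_{t-1},W_t\rangle$ and $X'_t=\langle W_t,U_t\rangle$. Each observation multiplies the belief about the newest confounder by $2^{-e-1}(\mathbf 1\mathbf 1^\top\pm\mathsf H)$, where $\mathsf H$ is the Sylvester–Hadamard matrix. Consider the vectors that sum to zero and vanish at the origin. This space is invariant, and on it each matrix is $2^{-e/2-1}$ times an isometry. Hence the transfer matrices have rank at least $2^e-2$ forever.

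So the observed domains do not bound the exact rank. However, a typical observation has probability about $1/2$, so the extra directions shrink by about $2^{-e/2}$ per observation relative to the belief. We now prove that every direction beyond the first $D$ must shrink, whatever the mechanisms and the policy.

## 4. HUMAN-ASSISTED AGENT AS A LOW-RANK POMDP

Let $\Lambda=JL+1$. Given $r$, let $F_w$ be the span of the top $r-1$ right singular vectors of $M_w$, or all of $\mathbb R^d$ if $r>d$.

**THEOREM 1.** *(Collapse).* For every SCM as in Def. 1, every context, every deterministic policy $\pi$, and all $r,n\ge1$,
$$\sum_{w\in\mathcal W_{n\Lambda}(\pi)}\sigma_r(M_w)\le 2d\,(D/r)^{n/2}.\tag{2}$$
Consequently, for every initial belief $b$, the expected Euclidean distance from $b_w$ to $F_w$ is at most $2d(D/r)^{n/2}$.

The theorem applies from any time onward, and $F_w$ does not depend on $b$. Take $r=D+1$. Then the last $O(\Lambda D\log(d/\varepsilon))$ steps determine a subspace of dimension at most $D$ that contains the belief up to expected error $\varepsilon$.

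The proof uses two lemmas. The first combines the C-component factorization [21] with the natural bound $P(y,x)\le P(y\mid do(x))$ [18].

**LEMMA 1.** For each $w\in\mathcal W_\Lambda(\pi)$ there are a vector $\alpha_w\ge0$ and a probability vector $q_w$ such that, for all $z,z'$,
$$M_w(z,z')\le\alpha_w(z)\,q_w(z')\qquad\text{and}\qquad\sum_{w\in\mathcal W_\Lambda(\pi)}\alpha_w(z)=D.$$

**PROOF.** Take an optimal $\theta$. If two consecutive values in its sorted list differ by more than $L$, we can lower all the entries above the gap by one without increasing any span. Repeating this and translating, we may assume $0\le\theta_j\le(J-1)L$. Then all of $Z_t$ is old and all of $Z_{t+\Lambda}$ is new. The set $C$ of variables satisfying (1) lies in rounds $t+1,\dots,t+\Lambda$ and has $D$ joint values.

Let $u$ range over the values of the confounders born in these rounds. Let $f_{v,s}$ be the conditional probability of the value that $w$ gives to $V_{v,s}$, with its parents set by the context, $w$, $z$ and $u$. Then
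$$M_w(z,z')=\sum_uP(u)\,\mathbb 1\{Z_{t+\Lambda}=z'\}\prod_{v,s}f_{v,s}.$$
Define $R_w$ by deleting the factors of the variables in $C$, which amounts to intervening on $C$. Then $M_w\le R_w$ entrywise.

Each remaining factor involves only old or only new confounders, and $P(u)$ is a product measure. The sum therefore splits into a function of $z$ times a function of $z'$. After normalizing, $R_w(z,z')=\alpha_w(z)q_w(z')$.

Finally, $R_w/D$ is the transfer matrix of the model in which the variables of $C$ are drawn uniformly at random. Under $\pi$, its entries in row $z$ sum to one over $w$ and $z'$. □

If $D=1$, then $C$ is empty and $M_w=R_w$ has rank at most one. The recent history then determines the belief exactly, which is a finite-order form of the counterfactual Markov property of [24].

For general $D$ we track a notion of volume. For a real $r\times d$ matrix $B$ with columns $B_z$, let
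$$\Phi(B)=\inf_{\det T=1}\ \sum_z\|TB_z\|_2,$$
where $T$ ranges over $r\times r$ matrices. If the columns do not span $\mathbb R^r$, then $\Phi(B)=0$. If they do, the sum is a norm of $T$, so the infimum is attained. The optimality condition (3) below is Lewis's change of density [15].

**LEMMA 2.** Suppose $0\le M(z,z')\le\alpha(z)q(z')$, where $q$ is a probability vector. Let $p(z)=\sum_{z'}M(z,z')$ and $\mu_z=\sqrt{\alpha(z)p(z)}$. Then
$$\Phi(BM)\le r^{-1/2}\,\Phi(B\,\mathrm{diag}(\mu)).$$

**PROOF.** Row $z$ of $M$ vanishes when $\mu_z=0$. So if the vectors $\mu_zB_z$ do not span $\mathbb R^r$, neither do the columns of $BM$, and both sides are zero.

Otherwise let $T$ attain $\phi=\Phi(B\,\mathrm{diag}(\mu))$. Write $TB_z=\rho_ze_z$ with $\rho_z\ge0$ and $\|e_z\|_2=1$. Sums over $z$ below are restricted to $\mu_z\rho_z>0$, and $\sum_z\mu_z\rho_z=\phi$.

For a symmetric matrix $K$ of trace zero, $\exp(sK)T$ has determinant one. Differentiating the objective at $s=0$ gives $\sum_z\mu_z\rho_z\,e_z^\top Ke_z=0$. Thus $\sum_z\mu_z\rho_ze_ze_z^\top$ is a multiple of the identity, and taking traces gives
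$$\sum_z\mu_z\rho_z\,e_ze_z^\top=\frac{\phi}{r}I.\tag{3}$$

Column $z'$ of $TBM$ is $y_{z'}=\sum_zM(z,z')\rho_ze_z$. For any unit vector $e$, Cauchy–Schwarz and (3) give
$$\langle e,y_{z'}\rangle^2\le\Big(\sum_z\mu_z\rho_z\langle e,e_z\rangle^2\Big)\sum_z\frac{\rho_zM(z,z')^2}{\mu_z}\le\frac\phi r\,q(z')\sum_z\frac{\rho_z\alpha(z)M(z,z')}{\mu_z}.$$
The right side therefore bounds $\|y_{z'}\|_2^2$. Applying Cauchy–Schwarz over $z'$,
$$\Phi(BM)\le\sum_{z'}\|y_{z'}\|_2\le\sqrt{\frac\phi r}\,\Big(\sum_z\frac{\rho_z\alpha(z)p(z)}{\mu_z}\Big)^{1/2}=\frac{\phi}{\sqrt r}.\qquad\square$$

**PROOF.** (Proof of Thm. 1) Consider one block of $\Lambda$ rounds. Let $p_w$ be the vector of row sums of $M_w$, and let $\mu_w=\sqrt{\alpha_wp_w}$ entrywise. Since $\sum_wp_w(z)=1$, Lem. 1 and Cauchy–Schwarz give $\sum_w\mu_w(z)\le\sqrt D$. By Lem. 2, for every $T$ of determinant one,
$$\sum_w\Phi(BM_w)\le\frac1{\sqrt r}\sum_w\sum_z\mu_w(z)\|TB_z\|_2\le\sqrt{\frac Dr}\sum_z\|TB_z\|_2.$$
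Take the infimum over $T$. Given the earlier blocks, $\pi$ is again a deterministic policy from a known context. So induction on the number of blocks yields
$$\sum_{w\in\mathcal W_{n\Lambda}(\pi)}\Phi(BM_w)\le(D/r)^{n/2}\,\Phi(B).\tag{4}$$

Assume $r\le d$, since (2) is trivial otherwise. Let $B$ have independent standard Gaussian entries. Taking $T=I$ shows $\mathbb E\,\Phi(B)\le d\sqrt r$.

For any $A$, the sum of the column norms of $TA$ is at least its Frobenius norm. The AM–GM inequality then gives $\Phi(A)\ge\sqrt r\det(AA^\top)^{1/(2r)}$. Let the columns of $Q_w$ be the top $r$ left singular vectors of $M_w$. Since $M_wM_w^\top\succeq\sigma_r(M_w)^2Q_wQ_w^\top$,
$$\Phi(BM_w)\ge\sqrt r\,\sigma_r(M_w)\,|\det(BQ_w)|^{1/r}.$$
The matrix $BQ_w$ is an $r\times r$ standard Gaussian matrix. Its absolute determinant is distributed as a product of variables $\chi_1,\dots,\chi_r$, each stochastically at least $\chi_1$. By Jensen's inequality,
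$$\mathbb E|\det(BQ_w)|^{1/r}\ge\exp(\mathbb E\log\chi_1)=0.529\ldots>\tfrac12.$$
Taking expectations in (4) proves (2).

For the last claim, note that $\|bM_w\|_1\,\mathrm{dist}(b_w,F_w)=\mathrm{dist}(bM_w,F_w)\le\sigma_r(M_w)$, and sum over $w$. □

We next show that the threshold $D$ is sharp. For an integer $g\ge2$, let $D_g$ be the cut number after each $n_v$ is rounded down to a power of $g$.

**THEOREM 2.** *(Persistence).* For every pattern, all domain sizes and every $g\ge2$, there is an SCM such that, for all $n>L$ and all $\pi$,
$$\sum_{w\in\mathcal W_n(\pi)}\sigma_{D_g}(M_w)\ge d^{-1/2}.$$

We have $D_g=D$ when all the $n_v$ are powers of $g$. For a suitable $g$, equality also holds in every row of the table, whatever $n_S$ and $k$ are. In general $D_2\ge2^{-mJL}D$, because an optimal $\theta$ for the rounded sizes can be chosen with all spans at most $JL$.

**PROOF.** We use the duality between periodic flows and cuts, as in Orlin [19]. Let $\kappa_v=\lfloor\log_gn_v\rfloor$. Build a network with a node for each $j$, and nodes $v^-,v^+$ for each $v$ with $E_v\neq\emptyset$. Its arcs are:

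- $v^-\to v^+$, with capacity $\kappa_v$ and lag $0$;
- for each $(j,\ell)\in E_v$, an arc $j\to v^-$ with lag $\ell$ and an arc $v^+\to j$ with lag $-\ell$, both of unlimited capacity.

Maximize the total lag of a circulation. The dual linear program minimizes $\sum_v\kappa_v(\theta_{v^-}-\theta_{v^+})$ over potentials that satisfy $\theta_{v^+}\le\theta_j+\ell\le\theta_{v^-}$ for all $(j,\ell)\in E_v$. By total unimodularity, both programs have integer optimal solutions. Their common value is therefore $\lambda=\log_gD_g$. Decompose an optimal circulation into cycles of unit flow. By optimality no cycle has negative lag, and we discard those of lag zero.

For each passage of a cycle through $j$, give $U_{j,t}$ its own uniform digit in $\mathbb Z_g$. For each passage $j\to v^-\to v^+\to j'$, entering with lag $\ell$ and leaving with lag $-\ell'$, give $V_{v,t}$ one digit. Its value is the corresponding digit of $U_{j',t-\ell'}$ minus that of $U_{j,t-\ell}$. The capacities ensure that $V_{v,t}$ takes at most $n_v$ values.

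Unrolled in time, a cycle of lag $\lambda_i$ becomes $\lambda_i$ disjoint infinite paths of hidden digits. This gives $\lambda$ paths in total. Along each, birth times run from $-\infty$ to $+\infty$, and the differences of consecutive digits are observed.

On each path, let $\xi$ be the last digit born at time at most $t$. Let $\xi'$ be the first subsequent digit born at time at least $t+n-L$. An observed digit occurs between $0$ and $L$ rounds after the birth of each of its two neighbors. Hence all the observed digits between $\xi$ and $\xi'$ occur in rounds $t+1,\dots,t+n$. It also follows that $\xi$ belongs to $Z_t$ and $\xi'$ belongs to $Z_{t+n}$.

Thus $w$ determines $\xi'-\xi$ on every path. Group the rows of $M_w$ by the vector of $\xi$'s, and the columns by the vector of $\xi'$'s. After reordering, $M_w$ is block diagonal with $g^\lambda$ blocks. Adding a constant to all the digits of a path preserves their law and the observations, so the blocks are equal up to permutations. Therefore
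$$\sigma_{D_g}(M_w)=\sigma_1(M_w)\ge d^{-1/2}\sum_{z'}M_w(z,z')$$
for any fixed $z$. Summing over $w$ completes the proof. □

## 5. HUMAN-ASSISTED AGENT AS A GENERAL POMDP

This section concerns $G_b$, with the directed edges of [24]. There $S_{t+1}$ depends on $(S_t,X_t,U_t,W_{t+1})$, the decision $X'_t$ on $(S_t,W_t,U_t)$, and the reward on $(S_t,X_t,U_t)$. The pair $(U_t,W_{t+1})$ is independent of the HR agent's history at time $t\ge1$, so from then on that agent faces an MDP.

We first show that the dimensions which survive for the HA agent can carry arbitrary dynamics. The obstacle is that the environment never sees $X'_t$. The agent must relay it, and could gain by altering it. We prevent this with a one-time authentication code [23].

**THEOREM 3.** Consider a POMDP with $h$ hidden states, action set $A$, horizon $H$, time-dependent kernels, rewards in $[0,1]$ and optimal total reward $V^*$. One can construct in polynomial time an SCM with pattern $G_b$ and $k\le4h|A|$ actions whose optimal total reward over $H$ rounds is $V_{HA}=(H+V^*)/2$.

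**PROOF.** Choose a prime $p\in[2h,4h]$, and identify the hidden states with $\{0,\dots,h-1\}\subset\mathbb F_p$. Let $W_t$ be uniform on $\mathbb Z_h$, and let $U_t=(K_t,K'_t)$ be uniform on $\mathbb F_p^*\times\mathbb F_p$.

A state is either an absorbing symbol $\dagger$, with reward $0$, or a triple $S_t=(t,\omega_t,e_t)$. Here $\omega_t$ is a POMDP observation, and $e_t\in\mathbb Z_h$ encodes the POMDP state $\zeta_t=e_t-W_t\bmod h$. The actions are the pairs in $A\times\mathbb F_p$. The human suggests $(a_0,\tau_t)$, where $a_0$ is fixed and $\tau_t=K_t\zeta_t+K'_t$.

On action $(a,\tau)$, the environment computes $\hat\zeta=(\tau-K'_t)/K_t$. If $\hat\zeta\notin\{0,\dots,h-1\}$, it pays $0$ and moves to $\dagger$. Otherwise it pays $(1+R)/2$, where $R$ is the POMDP reward of $(\hat\zeta,a)$. It then samples $(\zeta_{t+1},\omega_{t+1})$ from the POMDP kernel at $(\hat\zeta,a)$ and sets $e_{t+1}=\zeta_{t+1}+W_{t+1}\bmod h$. The initial belief is obtained by drawing $\zeta_0$ as in the POMDP and conditioning on $e_0=\tau_0=0$.

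Call an action *honest* if $\tau=\tau_t$. For $t\ge1$, given the earlier rounds and $(\zeta_t,\omega_t)$, the triple $(e_t,\tau_t,K_t)$ is uniform. Likewise $K_0$ is uniform given $\zeta_0$. So under honest play $e_t$ and $\tau_t$ are independent coin flips. Honest policies are therefore exactly the randomized POMDP policies, and the best one earns $(H+V^*)/2$.

Suppose the first dishonest action occurs in round $t\in\{0,\dots,H-1\}$. Then $\hat\zeta=\zeta_t+(\tau-\tau_t)/K_t$ is uniform on $\mathbb F_p\setminus\{\zeta_t\}$. The process avoids $\dagger$ with probability $(h-1)/(p-1)\le1/2$, so the expected remaining reward is at most $(H-t)/2$. Any honest continuation earns at least this much. □

With two states and two actions, Thm. 1 leaves only two persistent dimensions. The others decay but need not vanish, and this makes exact questions intractable. We use the following result [4]. Given rational stochastic matrices $P_0,P_1$, a rational distribution $\iota$ and a rational vector $f$ with entries in $[-1,1]$, it is undecidable whether $\iota P_yf>0$ for some binary word $y$. Here $P_y=P_{y_1}P_{y_2}\cdots$, and $f$ is the indicator of the accepting states minus the threshold. The same problem underlies the undecidability of general POMDP planning [17].

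**THEOREM 4.** Fix a discount factor $\gamma\in(0,1)$. For SCMs with pattern $G_b$, rational probabilities and $n_S=k=2$, it is undecidable whether $V_{HA}>V_{HR}$. This holds even when $S_1,S_2,\dots$ are i.i.d. under every policy.

**PROOF.** Add two unreachable absorbing states to the automaton, one with $f=1$ and one, called $\bot$, with $f=-1$. Choose rational distributions $p_W,p_I$ of full support on its states, with $p_Wf=0$ and $p_I(\bot)\ge2/3$. Let $\delta\le1/3$ be their smallest entry. Let $W_t\sim p_W$ and $U_t=(I_t,G_t)$, where $I_t\sim p_I$ and $G_t$ is an independent fair bit. Given the parents, set
$$P(S_{t+1}=1)=\frac{\delta}{p_W(W_{t+1})}\times\begin{cases}\iota(W_{t+1})&S_t=0,\\ P_{X_t}(I_t,W_{t+1})&S_t=1,\end{cases}$$
$$P(X'_t=1)=\begin{cases}\delta\,\mathbb 1\{I_t=W_t\}/p_I(I_t)&S_t=1,\\ 1/2-f(W_t)/4&S_t=0,\ G_t=1,\\ 1/4&S_t=0,\ G_t=0.\end{cases}$$
State $1$ pays nothing. In state $0$, action $0$ pays $2/3$ and action $1$ pays $G_t$. Start from $S_0=0$ with the prior as belief.

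Averaging over $W_{t+1}$ shows that $S_{t+1}=1$ with probability $\delta$, whatever happened before. So the states are i.i.d., and the HR agent does best with action $0$. The HA agent does strictly better if and only if some history of positive probability has $S_t=0$ and $P(G_t=1\mid\text{history})>2/3$.

Let $\nu_t$ be the posterior of $W_t$ given the earlier rounds and $S_t=1$. It equals $\iota$ if $S_{t-1}=0$. Otherwise it equals the posterior of $I_{t-1}$ multiplied by $P_{X_{t-1}}$.

If $S_t=0$, the posterior of $W_t$ before $X'_t$ is seen is $(p_W-\delta\nu_t)/(1-\delta)$. Under it $f$ has mean $\varphi=-\delta\nu_tf/(1-\delta)$. The posterior probability of $G_t=1$ is then
$$\frac{2+\varphi}{5+\varphi}\le\frac12\ \text{ if }X'_t=0,\qquad\frac{2-\varphi}{3-\varphi}\ \text{ if }X'_t=1.$$
The latter exceeds $2/3$ exactly when $\varphi<0$, and $X'_t=1$ has positive probability. Hence $V_{HA}>V_{HR}$ if and only if $\nu_tf>0$ for some reachable $\nu_t$.

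If $S_t=1$, the posterior of $I_t$ is $\nu_t$ when $X'_t=1$. When $X'_t=0$ it is $(p_I-\delta\nu_t)/(1-\delta)$, which gives $\bot$ mass at least $1/2$. By induction, every reachable $\nu_t$ either equals some $\iota P_y$ or gives $\bot$ mass at least $1/2$. In the second case $\nu_tf\le0$. Every $\iota P_y$ is reached with positive probability, by playing $y$ while observing $S=X'=1$. Thus $V_{HA}>V_{HR}$ if and only if $\iota P_yf>0$ for some $y$. □

## 6. APPLICATIONS TO PLANNING

We now use Thm. 1 to plan approximately in a known model. Let $N=k\prod_vn_v$ be the number of possible steps. We count arithmetic operations, charging $\mathrm{poly}(d)$ for a singular value decomposition. The last part of the argument is dynamic programming on a cover of the beliefs, as in [11].

**THEOREM 5.** For any SCM as in Def. 1, horizon $H$, discount factor $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2]$, one can compute an $\varepsilon$-optimal policy, and the optimal value within $\varepsilon$, in
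$$(dH/\varepsilon)^{O(D+\Lambda\log N)}$$
operations.

For a fixed pattern, $d$ is polynomial in the sizes of the confounders. So for fixed observed domains this is a fully polynomial additive approximation scheme. For $G_b$ the exponent is $O(\min(n_S,k)+\log(n_Sk))$. Infinite discounted horizons reduce to finite ones by truncation.

**PROOF.** Set $r=4D$, $n=\lceil\log_2(8H^2d^{3/2}/\varepsilon)\rceil$ and $\eta=\varepsilon/(4H^2d)$. Divide time into epochs of $n\Lambda$ rounds, with zero reward after the horizon. There are at most $H$ epochs.

After an epoch with trace $w$, round the posterior $b_w$ as follows. Project it onto $F_w$. Round its coordinates in a fixed orthonormal basis toward zero, to multiples of $\eta$. Let $\tilde b_w$ be the probability vector nearest to the result. If $w$ has probability zero under $b$, round the uniform belief instead.

Projection onto the simplex is nonexpansive, so $\|b_w-\tilde b_w\|_1\le\sqrt d\,\mathrm{dist}(b_w,F_w)+d\eta$. By Thm. 1, for every starting context, belief and policy,
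$$\mathbb E\|b_w-\tilde b_w\|_1\le2d^{3/2}2^{-n}+d\eta\le\frac{\varepsilon}{2H^2}.\tag{5}$$

Call a pair of a context and a belief a *node* if it is $(c_0,b_0)$ or a possible outcome of this rounding. There are at most $1+N^{n\Lambda+L}(2/\eta+1)^{4D}$ nodes. Working backward over the epochs from terminal value zero, define at each node
$$\tilde V_i(c,b)=\max_\pi\Big\{\text{expected discounted reward in epoch }i+\sum_{w\in\mathcal W_{n\Lambda}(\pi)}\|bM_w\|_1\,\tilde V_{i+1}(c_w,\tilde b_w)\Big\},$$
where $c_w$ is the context after $w$. The maximum is found by backward induction on the tree of $N^{n\Lambda}$ traces. Since $N^{n\Lambda}=(dH/\varepsilon)^{O(\Lambda\log N)}$, the total work is as claimed. The output policy runs the maximizing $\pi$ for one epoch, moves to the node $(c_w,\tilde b_w)$, and repeats.

The value of any fixed continuation policy is linear in the belief, with coefficients in $[0,H]$. So it is $H$-Lipschitz in $\ell_1$, and so is the optimal value. By (5), replacing $b_w$ with $\tilde b_w$ changes either one by at most $\varepsilon/(2H)$ in expectation. Induction over the epochs gives two bounds. The optimal value is at most $\tilde V_0(c_0,b_0)+\varepsilon/2$, and the output policy earns at least $\tilde V_0(c_0,b_0)-\varepsilon/2$. □

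**COROLLARY 1.** For $G_b$ with unrestricted domains and $H$ in unary, approximating $V_{HA}$ within a small additive constant is PSPACE-hard. Under the Exponential Time Hypothesis, no algorithm approximates it within $\varepsilon$ in time $2^{o(D)}\,\mathrm{poly}(d,N,H,1/\varepsilon)$. Under the same hypothesis, $D$ cannot be replaced by $o(D/\log D)$ in a time bound of the form given in Thm. 5.

**PROOF.** Approximating finite-horizon POMDP values within a constant is PSPACE-hard [6, 16], so the first claim follows from Thm. 3.

For the others, take a 3-CNF formula with $e$ clauses. Build a POMDP without observations whose hidden state is a uniformly random clause. The agent assigns one variable per round, and the state becomes "satisfied" once the clause is. A final reward of $1$ is paid in that state. The optimal value is $1$ if the formula is satisfiable, and at most $1-1/e$ otherwise.

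Thm. 3 gives an SCM with $D=\Theta(e)$ in which $d$, $N$ and $H$ are polynomial in $e$. Accuracy $\varepsilon=1/(5e)$ separates the two cases. Either running time would therefore decide 3-SAT in time $2^{o(e)}$, contradicting the hypothesis by the sparsification lemma [12]. □

## 7. CONCLUSION

We determined how much hidden state short-lived confounders create for an agent that listens to a human. The part that persists is bounded by a minimum cut through the observed variables. The bound is exact for the diagrams of [24] in our table and whenever the domain sizes are powers of a common base. The counterfactual Markov property, in its finite-order form, is the case $D=1$. Beyond that case the value of the human can be approximated in polynomial time for fixed observed domains, although no algorithm can decide whether it is exactly zero. For general domain sizes we determined the persistent dimension only up to a factor that depends on the pattern, and its exact value remains open.
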